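Claude

*Autonomous unpublished manuscript*

UDC 519.854

# ON THE NUMBER OF ITERATIONS OF THE CUTTING-PLANE METHOD FOR BOOLEAN PROBLEMS WITH POLYNOMIALLY MANY CONSTRAINTS

**Abstract.** Fix $\alpha\ge1$ and let $n$ be large. For a system of at most $n^\alpha$ linear inequalities in $n$ Boolean variables, with arbitrary rational coefficients, we give a randomized rule for choosing Chvátal–Gomory cuts that finds a solution, or proves that there is none, in an expected number of iterations at most $2^{n-n^{c/\alpha}}$. Here $c>0$ is an absolute constant. For $O(n)$ inequalities with integer coefficients of polynomial length, a deterministic rule needs $2^{n-\Omega(n/\log^2n)}$ iterations. The estimates count linear programs, whose objective varies between iterations, and not arithmetic operations.

Cuts obtained by rounding go back to Gomory ⁽¹⁾ and, in the general form used below, to Chvátal ⁽²⁾. For problems with $n$ Boolean variables, Finkelshtein ⁽³⁾ gave a rule for choosing such cuts that terminates within $2^n$ iterations. Other finite algorithms have been found since (see ⁽⁴⁻⁶⁾); that of ⁽⁵⁾ makes $2^n-1$ cuts on a suitable convex subset of the cube. Systems with exponentially many inequalities can require about $2^n/n$ cuts ⁽⁷⁾ and $2^n$ leaves in a branching tree ⁽⁸⁾. Refutations much shorter than $2^n$ are known for systems of short clauses ⁽⁹⁾. There are also algorithms for general Boolean problems that are faster than enumeration ⁽¹⁰, ¹¹⁾, but they do not produce cuts. For general systems with polynomially many inequalities, we know of no estimate of the number of cuts that improves on $2^n$ by more than a polynomial factor.

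In this note the estimate $2^n$ is lowered to $2^{n-n^{\Omega(1)}}$ for all such systems, whatever the size of the coefficients (Theorem 1). A bounded number of continuous variables is allowed. A larger saving is obtained when the inequalities are few and their coefficients have polynomial length (Theorem 2). If the number of inequalities, or of continuous variables, is unrestricted, no rule of the kind considered improves on $2^n$ (Theorem 3).

As in ⁽³⁾, we count iterations. Unlike ⁽³⁾, we change the auxiliary objective from one iteration to the next, and we do not estimate the work of choosing it. For an infeasible system our bounds are, in particular, bounds on the length of the shortest cutting-plane proof. We have not tried to optimize the constants.

Consider the problem

$$f(x,y)\to\max,\qquad Ax+A'y\le b,\qquad x\in\{0,1\}^n,\quad y\in\mathbb R^{n'}, \tag{1}$$

with rational data and a linear function $f$ that is bounded on the linear relaxation. By bisection (⁽³⁾, Theorem 1), an $\varepsilon$-optimal solution is obtained from a logarithmic number of the following problems.

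**Problem $E_t$.** *Find a feasible point of (1) with $f\ge t$, or show that none exists.*

Projecting the linear relaxation of $E_t$ onto the variables $x$ gives a polytope

$$P=\{x\in[0,1]^n:\ a_ix\le b_i,\ i=1,\dots,m\} \tag{2}$$

with integer $a_i,b_i$. We call its $m$ inequalities *rows*. Suppose $E_t$ has $m_0$ inequalities besides the bounds on $x$. If $n'=0$, then $m=m_0$. In general one may take $m\le(m_0+1)^{n'+1}$, since an extreme combination eliminating $y$ involves at most $n'+1$ inequalities and is determined by them. It remains to find a Boolean point of $P$ or to prove that there is none.

**The iteration.** The current polytope $Q$ is initially $P$. We choose an integer vector $c$ and compute $\gamma=\max_{x\in Q}cx$. If $Q$ is empty, or the optimal point found is Boolean, we stop. Otherwise we add the cut

$$cx\le\lfloor\gamma\rfloor. \tag{3}$$

The number of iterations is denoted by $I$.

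Cuts can be made on a face, by a device known from ⁽⁷⁾. Let $\pi x\le\beta$ hold on $Q$, with $\pi,\beta$ integer, and let $F=\{x\in Q:\pi x=\beta\}$. Suppose $q,v$ are integer and $qx<v+1$ on $F$. For a large integer $K$ we have $(q+K\pi)x<v+1+K\beta$ at every vertex of $Q$. One iteration with $c=q+K\pi$ therefore makes $qx\le v$ valid on $F$; we say that this inequality is *imposed* on $F$. Once it is valid, the pair $(q+K\pi,\ v+K\beta)$ with $K$ large describes the face $\{x\in F:qx=v\}$ in the same way. These descriptions remain correct when further cuts are added.

The cuts will be directed by a tree (compare ⁽¹², ¹³⁾). An inner vertex carries an integer vector $q$ and integers $u<w$, where $qx\le w$ follows from $x\in[0,1]^n$ and the conditions on the path to the vertex. Its children carry the conditions

$$qx=w,\quad qx=w-1,\quad\dots,\quad qx=u+1,\quad qx\le u. \tag{4}$$

The last child is omitted if it is impossible on the cube. To *measure* $q$ is to branch on all integer values of $qx$ in its range on the cube. To *read* $x_k$ is to branch on its two values. Readings are not counted as measurements, and no variable is read twice.

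A leaf is *closed* if no point of $P$ satisfies its conditions, and *open* otherwise. At an open leaf with $k$ unread variables, we require these variables to form two halves of size at most $\lceil k/2\rceil$ such that, after the read values are substituted, the conditions are equivalent to two separate systems, one on each half. The Boolean points of the leaf then form a product $C_1\times C_2$.

**Rule for constructing the cuts.** We traverse the tree depth first. At each vertex, the points of $Q$ satisfying its conditions form a face $F$, and we leave the vertex only when $F$ has become empty. The children are taken in the order (4). After leaving the child $qx=v$, we impose $qx\le v-1$ on $F$. A closed leaf needs no work.

At an open leaf we treat the halves separately first, in the manner of ⁽¹⁴⁾. For an assignment $y$ of $|y|$ variables put

$$\ell_y(x)=\sum_{y_k=1}x_k+\sum_{y_k=0}(1-x_k).$$

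If no point of $F$ agrees with $y$, we may *exclude* $y$ by imposing $\ell_y(x)\le|y|-1$. This is the inequality used in ⁽³⁾. If both extensions of $y$ by one variable are excluded, no point of $F$ agrees with $y$. Every extension of an excluded assignment is excluded automatically. Order the unread variables, the first half before the second, and proceed as follows.

1. On each half $i$, exclude the initial segments that cannot be extended to a point of $C_i$, longest first.
2. Take the Boolean points $z$ of the leaf in turn. If $z\in P$, maximizing $\ell_z$ over $Q$ finds it, and we stop. Otherwise exclude the corresponding point of $C_1\times C_2$.
3. Exclude the proper initial segments of the points of $C_1\times C_2$, longest first.

At the end an empty assignment has been excluded, so $F$ is empty. If $N$ is the number of Boolean points outside $P$ that lie in open leaves, then

$$I\le1+(\text{number of vertices})+\sum_{\text{open leaves}}2^{k/2+3}+(n+1)N. \tag{5}$$

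All logarithms below are binary.

**Theorem 1.** *Let $c=10^{-5}$. There is an absolute constant $n_0$ with the following property. Suppose that $n\ge n_0$, $\alpha\ge1$, $m\le n^\alpha$ and $n^{c/\alpha}\ge\log^2n$. Then for every polytope (2) there is a randomly constructed tree for which the rule always gives a correct answer and*

$$\mathbf E\,I\le2^{\,n-n^{c/\alpha}}. \tag{6}$$

*In particular, if $P$ has no Boolean point, it can be made empty by at most this number of cuts (3).*

For fixed $\alpha$ the hypothesis $n^{c/\alpha}\ge\log^2 n$ holds for all large $n$. The theorem applies to a mixed problem whenever $(m_0+1)^{n'+1}\le n^\alpha$. The lexicographic maximum sought in ⁽³⁾ is obtained from $n+1$ problems $E_t$ with $f=\sum2^{n-k}x_k$.

**Theorem 2.** *Suppose that $n\ge2$, $m\ge1$, and the entries of the $a_i$ are at most $2^\Lambda$ in absolute value, where $\Lambda\ge1$ is an integer. There is a deterministically constructed tree for which*

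$$I=O(n\,2^{n-d}),\qquad d=\frac{c'\,n^2}{(m+n)\log^2(nm\Lambda)}, \tag{7}$$

*where $c'>0$ and the constant in $O(\cdot)$ are absolute.*

**Theorem 3.** *For the polytope $P=\{x\in[0,1]^n:\sum_k|x_k-\frac12|\le\frac{n-1}2\}$, every choice of cuts (3) gives $I\ge2^n$. This polytope is described by $2^n$ rows, and also by $2n+1$ inequalities with $n$ continuous variables.*

We prove Theorem 1 by means of three lemmas. The third is a switching lemma for intersections of half-spaces, in which linear forms may be measured. Random blocks of variables are used in work on the noise sensitivity of half-spaces (see ⁽¹⁵⁾), and the separation of a few large coefficients from the rest follows ⁽¹⁶⁾. Besides the inequalities of Chernoff and Bernstein we need three published facts. Here $|\cdot|$ is the Euclidean norm.

**(A)** (⁽¹⁷⁾, Corollary 2.4.) If $\Pi$ is an orthogonal projector of rank $u$ and $y'$ is any point, the proportion of Boolean $y$ with $|\Pi(y-y')|<\sqrt u/4$ is at most $2e^{-c_1u}$, where $c_1>0$ is absolute.

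**(B)** (⁽¹⁸⁾, Theorem 1.1.) Let vectors $u_k\in\mathbb R^t$ satisfy $\sum u_ku_k^{T}=\mathrm{Id}$ and $|u_k|^2\le\omega$. Retain each summand independently with probability $p$. Then all eigenvalues of the retained sum exceed $p/2$, except with probability at most $t\,e^{-p/(8\omega)}$.

**(C)** (Håstad's switching lemma; see ⁽¹⁹⁾, §4.4.) Take a disjunctive normal form with terms of length at most $w$. Leave each variable free with probability $p\le1/5$, independently, and give the others uniform random values. The resulting function requires a decision tree of depth at least $\Delta$ with probability at most $(5pw)^\Delta$.

Put

$$\delta=n^{c/\alpha},\qquad g=\lfloor\delta^{5/2}\rfloor,\qquad h=\lfloor\sqrt g\rfloor .$$

The hypotheses give $\alpha\le\log n$ and $\log(mn)=O(g^{2/5})$. Call a probability *negligible* if it is $e^{-\Omega(g)}$ with an absolute constant. Such a bound absorbs factors polynomial in $m$ and $n$. Throughout, $n$, and hence $g$, is sufficiently large.

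The first lemma shortens the coefficients. It uses the greedy argument of inverse Littlewood–Offord theory ⁽²⁰⁾.

**Lemma 1.** *For each row $ax\le b$ there are integer vectors $q_0,\dots,q_h$ with entries at most $n$ in absolute value, and an integer inequality $\tilde ax\le\tilde b$ with $\|\tilde a\|_1<2^g$, such that:*

a) *if a Boolean point $z$ violates the new inequality, then every $x\in[0,1]^n$ with $q_jx=q_jz$ for all $j$ violates the row;*

b) *at most $2^{n-h-1}$ Boolean points satisfy the new inequality and violate the row.*

**Proof.** The *gap* of a set of indices is the least absolute difference between the sums of the $a_k$ over two distinct subsets (infinite for the empty set). Let $\tau$ be the largest gap of a set of $h+1$ indices. Choose a maximal set $J$ with gap greater than $\tau$; then $|J|\le h$. By maximality, each $a_k$ is within $\tau$ of a combination of the $a_j$, $j\in J$, with coefficients $0,\pm1$. If $\tau>0$, round these errors down to multiples of $\tau/n$.

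We obtain a real combination $a'$ of $h+1$ vectors $q_j$ as in the statement, with $a'x\le ax$ on the cube. If $\tau=0$, then $a'=a$. Otherwise $ax-a'x<\tau$, so $a'x\le b<ax$ implies $b<ax<b+\tau$. Fix the variables outside a set of $h+1$ indices with gap $\tau$. At most one completion satisfies this double inequality. Thus a) and b) hold for $a'x\le b$.

Now require that $\sum_j\xi_j\,q_jz$ be at most $\tilde b$ for the Boolean $z$ with $a'z\le b$, and at least $\tilde b+1$ for the others. This system in $h+2$ unknowns is solvable and has integer coefficients of size at most $n^2$. Cramer's rule, after clearing the denominator, gives an integer solution of size $2^{O(h\log n)}$. Take $\tilde a=\sum\xi_jq_j$. ∎

Put $\kappa=g^{-2}$. A vector $a$ is *$\theta$-flat* on a set $Y$ of Boolean points if $\mathbf P\{|a(y-y')|>\theta\}\le\kappa$ for independent uniform $y,y'\in Y$.

**Lemma 2.** *Let $Y\subseteq\{0,1\}^B$, $|B|\le n$, have density at least $2^{-D}$, where $D\ge1$ is an integer. There is a subspace $W\subseteq\mathbb R^B$ of dimension at most $g^2D$ such that $\operatorname{dist}(a,W)\le g\theta$ whenever $\theta>0$, $a$ is $\theta$-flat on $Y$, and $|a|\le2^{2g}\theta$.*

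**Proof.** Choose $1$-flat vectors of norm at most $2^{2g}$, each at distance greater than $g$ from the span of its predecessors, for as long as possible. Their span is the required $W$, provided that we cannot choose $T=g^2D$ of them. Suppose we can.

For some $y'\in Y$, at least half of the points $y\in Y$ have $|a(y-y')|>1$ for at most $2\kappa T=2D$ of the chosen vectors. There are $2^{O(D\log g)}$ possible sets of exceptional vectors. Hence there are a set $Y'$ of density $2^{-O(D\log g)}$ in the cube, and a matrix $G$ formed by $t\ge T/2$ of the vectors, such that $|G(y-y')|^2\le t$ on $Y'$.

The singular values $s_1\ge\dots\ge s_t$ of $G$ have product greater than $g^t$, and $s_1\le2^{3g}$. For $u=\lceil t/g\rceil$ this gives $g^t\le8^t\max(1,s_u)^t$, so $s_u\ge g/8$. Let $\Pi$ project onto the first $u$ right singular vectors. On $Y'$,

$$|\Pi(y-y')|^2\le t/s_u^2\le64u/g<u/16 .$$

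By (A), the density of $Y'$ is $e^{-\Omega(gD)}$, a contradiction. ∎

In the rest of the proof of Theorem 1, trees consist of readings and of measurements of vectors with $\ell_1$-norm below $2^g$. A measurement has at most $2^g$ outcomes. Let $k(\nu)$ be the number of unread variables at a vertex $\nu$. For any family of vertices, none below another, each reached after at most $\mu$ measurements,

$$\sum_\nu2^{k(\nu)}\le2^{n+g\mu}. \tag{8}$$

Indeed, a walk that chooses children uniformly reaches $\nu$ with probability at least $2^{k(\nu)-n-g\mu}$.

**Lemma 3.** *Given $m\le n^\alpha$ integer rows with $\|a_i\|_1<2^g$, there is a random tree, some of whose leaves are marked by a row violated at all their Boolean points, such that:*

a) *every path has at most $n^{1/8}$ measurements and leaves at least $\sqrt n$ variables unread;*

b) *the probability that a uniform random Boolean point $x$ violates some row and reaches an unmarked leaf is negligible.*

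**Proof.** The tree is built in $L=\lceil12\alpha\rceil$ stages, each of which reduces the number of rows that a surviving point can violate. The idea is that a survivor cannot *nearly* violate many rows, since otherwise a random change of one block of variables would give a survivor violating too many. The nearly violated rows can be recognized after most variables are read, and a sample of them is then tested.

Put $R=\lceil n^{1/10}\rceil$ and

$$M_0=m,\quad M_{l+1}=9g^{16}M_l/R;\qquad\mu_0=0,\quad\mu_{l+1}=g^{25}(\mu_l+R).$$

Since $g^{26L}\le n^{0.01}$, we have $\mu_L\le n^{1/8}$ and $M_L\le n^{\alpha-0.09L}<1$.

For each stage draw the following objects, all independently:

- $g^6$ uniform colourings of the variables with $r=g^7$ colours;
- sets $S$ and $S'$ containing each variable with probability $g^{-12}$ and $g^{-13}$, respectively;
- $R$ uniform orderings of the rows.

The root is *active*. To *abandon* a vertex is to make it an unmarked leaf. Vertices without Boolean points are abandoned at once, and those still active after the last stage also become unmarked leaves. Let $\eta_l$ be the probability that $x$ reaches an active vertex after $l$ stages and violates more than $M_l$ rows. Thus $\eta_0=0$.

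Consider an active vertex after $l$ stages. Let $X$ be its set of Boolean points and $U$ its set of unread variables. Its path has at most $\mu=\mu_l$ measurements; call their equations *old*. Write $M=M_l$ and $D=g^9(\mu+1)$. The next stage has three steps.

*Step 1: settling the rows.* We maintain a set $J\subseteq U$ of variables read during this step, and a subspace $V\subseteq\mathbb R^U$. The space $V$ is spanned by integer vectors that vanish on $J$ and whose values at $x$ are known. Each row has a set $H\subseteq U$. Initially $J$ and all the $H$ are empty and $V=0$. The *residual* $\rho$ of a row $a$ is the component of $a_U$ orthogonal to $V+\mathbb R^{J\cup H}$. Thus

$$ax=(\text{known constant})+(\text{known form in }x_H)+\rho x. \tag{9}$$

There is one round for each colouring. Its colour classes in $U$ are called *blocks*. Measure the restriction of each old equation to each block $B$. Let $Y_B\subseteq\{0,1\}^B$ consist of the points giving the values found. Abandon the vertex if $\prod|Y_B|<2^{|U|-D}$. Otherwise apply to each unsettled row the first of the following cases that fits.

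(i) If $|\rho|\le1/(4\sqrt n)$, the row is *settled exactly*.

(ii) If $\rho_k^2\ge g^{-4}|\rho|^2$ for some $k$, add one such $k$ to $H$.

(iii) Let $\theta$ be the power of two with $g^{-5}|\rho|/2<\theta\le g^{-5}|\rho|$. If $a_B$ fails to be $\theta$-flat on $Y_B$ for at least $g^3$ blocks, the row is *settled with margin $\theta$*. Otherwise it remains unsettled.

Note that $2^{-g}\le\theta\le2^g$. A settled row keeps the decomposition (9) that it has at that moment.

Next, take the space $W_B$ of Lemma 2 for each $Y_B$. Set its coordinates in $J$ to zero, and project it orthogonally to the restriction $V_B$ of $V$ to $B$. Call the result $Z_B$, and put $Z=\sum Z_B$. Multiply an orthonormal basis of $Z$ by $n^2$ and round to integers. Measure the resulting vectors and adjoin them to $V$. Every $z\in Z$ is within $|z|/n$ of their span.

Finally, let $\Pi$ be the orthogonal projector onto $V$. While some $\Pi_{kk}>g^{-9}$, read $x_k$, add $k$ to $J$, and set coordinate $k$ of all generators of $V$ to zero. This ends the round. If some row is unsettled after the last round, abandon the vertex.

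*Step 2: estimating the rows.* For a row with margin $\theta$, move the terms of $\rho x$ with $|\rho_k|>\theta/g$ into the middle term of (9). There are at most $4g^{12}$ of them, so the middle term involves at most $5g^{12}$ variables. Keep the notation $\rho$ for what remains. Read all variables outside $S$.

The *estimate* of the row is obtained from (9) by replacing $\rho x$ with

$$(1-g^{-12})^{-1}\sum_{k\notin S}\rho_kx_k .$$

The row is *suspect* at $x$ if its estimate exceeds $b-\theta/2$. For an exactly settled row, the estimate is (9) without $\rho x$, and the row is suspect if this exceeds $b+1/2$. Since then $|\rho x|\le1/4$, such a row is suspect precisely when it is violated. In both cases, being suspect depends on at most $5g^{12}$ unread variables.

*Step 3: testing a sample.* For each of the $R$ orderings and each $t\le m$, consider the function "one of the first $t$ rows is suspect." Read all variables outside $S'$. Abandon the vertex if one of these functions now requires a decision tree of depth at least $\Delta=g(\mu_{l+1}+1)$.

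Otherwise find the first suspect row in each ordering, if there is one, by bisection on $t$, reading variables as the decision trees prescribe. Measure the rows found. If one of them is violated, the resulting vertex is a marked leaf. If none is, it is active.

We now analyse the stage.

*Small products are rare.* A colouring divides $X$ into at most $2^{g\mu r}$ products $\prod Y_B$. By (8), the probability of falling into one with fewer than $2^{|U|-D}$ points is at most $2^{g\mu(r+1)-D}\le2^{-g}$.

*All rows become settled.* Condition on $x$ and on everything drawn before a given round, and consider a row in case (iii). We claim that with probability at least $1/2$ the vertex is abandoned, or the row is settled, or $|\rho|$ is at least halved. Three estimates over the new colouring are needed.

First, $\rho$ vanishes on $H$ and $|H|\le g^6$. So the sum of $|\rho_B|^2$ over the blocks meeting $H$ has expectation at most $|\rho|^2/g$.

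Second, since case (ii) does not apply,

$$\mathbf E\sum_B|\rho_B|^4\le(g^{-4}+r^{-1})|\rho|^4 .$$

By the Cauchy–Schwarz inequality, the largest sum of $|\rho_B|^2$ over $g^3$ blocks has expectation at most $\sqrt{2/g}\,|\rho|^2$.

Third, by (B), except with negligible probability we have $|v_B|^2\ge|v|^2/(2r)$ for all $v\in V$ and all blocks $B$. On this event the projector $\Pi_B$ onto $V_B$ satisfies $|\Pi_B\rho_B|^2\le2r|\Pi\rho_B|^2$, where $\rho_B$ is extended by zeros. Since $\Pi\rho=0$,

$$2r\,\mathbf E\sum_B|\Pi\rho_B|^2=2r(1-r^{-1})\sum_k\rho_k^2\Pi_{kk}\le2g^{-2}|\rho|^2 .$$

Call a block *good* if it misses $H$ and $a_B$ is $\theta$-flat on $Y_B$. If the row stays unsettled, fewer than $g^3$ blocks are not flat. By Markov's inequality, with probability at least $1/2$ the three estimates give, whenever the row stays unsettled,

$$\sum_{B\text{ not good}}|\rho_B|^2+\sum_B|\Pi_B\rho_B|^2\le|\rho|^2/16. \tag{10}$$

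On a good block, $a_B$ with its $J$-coordinates set to zero lies in $\rho_B+V_B$. By Lemma 2, $\rho_B-\Pi_B\rho_B$ is therefore within $g\theta$ of $Z_B$. Together with (10) this gives

$$\operatorname{dist}(\rho,Z)\le|\rho|/4+\sqrt r\,g\theta\le(1/4+g^{-1/2})|\rho| .$$

Rounding the basis of $Z$ adds at most $|\rho|/n$, so the next residual has norm at most $|\rho|/2$. The claim follows.

The norm of the residual never increases during Step 1, and case (ii) multiplies its square by at most $1-g^{-4}$. Initially $|\rho|<2^g$, so $2g^5$ decreases of either kind lead to case (i). By Chernoff's inequality, the probability that some row is unsettled after $g^6$ rounds is negligible.

*Few rows are nearly violated.* Call a row *near* if it has margin $\theta$ and $ax>b-\theta$. For a round $s$ and a colour $j$, obtain $x^{s,j}$ from $x$ by resampling the corresponding block uniformly from $Y_B$. This point is defined whether or not round $s$ is reached, and it is uniform on $X$. Hence the probability that $x$ is at an active vertex and $x^{s,j}$ violates more than $M$ rows equals $\eta_l$.

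Suppose $a_B$ is not $\theta$-flat. By symmetry, $\mathbf P\{a_B(y'-y)>\theta\}>\kappa/2$. So for a proportion at least $\kappa/4$ of the points $y\in Y_B$, resampling increases $a_By$ by more than $\theta$ with probability at least $\kappa/4$.

Condition only on the earlier stages, on $X$, on the colouring $s$, and on its sets $Y_B$. The blocks of $x$ are then independent and uniform. If $g^3$ of them are not flat, then except with probability $(1-\kappa/4)^{g^3}\le e^{-g/4}$ there is a colour $j$ with

$$\mathbf P\{ax^{s,j}>ax+\theta\}\ge\kappa/4, \tag{11}$$

the probability in (11) being over the resampling alone. Except with negligible probability, this holds simultaneously for all rows, rounds, and powers of two $\theta\in[2^{-g},2^g]$.

Suppose it holds and more than $8g^{15}M$ rows are near. There are $g^{13}$ pairs $(s,j)$, so one pair serves more than $8g^2M$ near rows in (11). Each of these is violated by $x^{s,j}$ with probability at least $\kappa/4$. With probability at least $\kappa/8$, a proportion at least $\kappa/8$ of them is violated, which is more than $M$ rows. Summing over the pairs, we obtain

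$$\mathbf P\{\text{more than }8g^{15}M\text{ rows are near}\}\le8g^{15}\eta_l+\text{negligible}. \tag{12}$$

*The estimates are accurate.* The set $S$ is independent of $x$ and of Step 1. For a row with margin $\theta$, the error of the estimate is a sum of independent centred terms, each at most $\theta/g$ in absolute value. Their total variance is at most $2g^{-12}|\rho|^2\le8\theta^2/g^2$. By Bernstein's inequality, all errors are at most $\theta/2$ except with negligible probability.

In that case every violated row is suspect, and every suspect row is near or violated. By (12), apart from an event of probability $9g^{15}\eta_l+\text{negligible}$, the suspect rows include all the violated ones and number at most $9g^{15}M$.

*The sample detects a violation.* At a vertex $\nu$ where Step 3 begins, each function considered is a disjunctive normal form with terms of length at most $5g^{12}$. Apply (C) on the whole subcube of the unread variables at $\nu$. The expected number of its points that lead to abandonment is at most $Rm\,2^{k(\nu)-\Delta}$. By (8), abandonment in Step 3 has probability at most $Rm\,2^{-g}$. (The bound $\mu_{l+1}$ on the number of measurements is checked below.)

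The set of suspect rows at $x$ does not depend on the orderings. The first suspect rows are therefore $R$ independent uniform samples from it. If this set has at most $9g^{15}M$ rows, of which more than $M_{l+1}$ are violated, the samples miss the violated rows with probability at most $(1-g/R)^R\le e^{-g}$. Consequently

$$\eta_{l+1}\le9g^{15}\eta_l+\text{negligible}.$$

Since $(9g^{15})^L\le n$, the probability $\eta_L$ is negligible. All abandonments have negligible probability and $M_L<1$, which proves b).

*The size of the paths.* A round makes at most $r\mu+rg^2D$ measurements. After the stage their total is at most

$$\mu+2g^{24}(\mu+1)+R\le\mu_{l+1}.$$

To count the readings in Step 1, let $t=\dim V\le n^{1/8}$, and choose a basis among the generators. Its Gram determinant is an integer between $1$ and $(2n^2)^{2t}$. Setting coordinate $k$ to zero multiplies this determinant by $1-\Pi_{kk}<1-g^{-9}$. Within $g^{10}t$ readings, therefore, the process ends or the dimension falls. Step 1 thus reads at most $g^{16}n^{1/4}\le n^{0.26}$ variables. The bisections in Step 3 read at most $R(\log m+2)\Delta\le n^{0.26}$.

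All other readings are outside $S\cap S'$. The intersection of all $2L$ sets $S,S'$ has expected size $ng^{-25L}\ge n^{0.99}$. It has at least $n^{0.9}$ elements except with negligible probability; in the exceptional case we use a tree consisting of one unmarked vertex. In either case at least $\sqrt n$ variables remain unread. This proves a). ∎

**Proof of Theorem 1.** Apply Lemma 3 to the inequalities $\tilde a_ix\le\tilde b_i$ of Lemma 1. At each marked leaf, measure the vectors $q_0,\dots,q_h$ of its row. By Lemma 1a), every resulting leaf that contains a Boolean point is closed.

At each leaf that is not closed, divide the unread variables into halves. Measure the restriction to the first half of every vector measured on its path. The open leaves now have the required product form.

Each path has at most $2(n^{1/8}+h+1)\le n^{1/4}/g$ measurements and at least $\sqrt n$ unread variables. By (8), the first three terms of (5) total at most $2^{n-\sqrt n/4}$. By Lemmas 1b) and 3b),

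$$(n+1)\,\mathbf E N\le(n+1)\,2^n\bigl(m\,2^{-h-1}+e^{-\Omega(g)}\bigr)\le2^{n-h/2}.$$

Both $\sqrt n/4$ and $h/2$ exceed $\delta+1$, and (6) follows. ∎

**Proof of Theorem 2.** Divide the variables into halves once and for all. We compare the two halves of a row by quantiles, an idea related to the use of medians in ⁽¹⁰⁾, and handle large coefficients by the scaling used in ⁽²¹⁾.

First we express the test "$qx>t$?" by branchings (4). Here $t$ is an integer, and $q$ is an integer vector supported on one half with entries at most $2^\Lambda$ in absolute value. Put $q^j=\lfloor q/2^j\rfloor$ and $t_j=\lfloor t/2^j\rfloor$. For $j=\Lambda,\dots,0$, branch on the values of $q^jx$ above $t_j$, and continue in the child $q^jx\le t_j$.

For $j=\Lambda$ there are at most $n+1$ such values. For $j<\Lambda$ there are at most $n$, since

$$q^jx\le2q^{j+1}x+n\le t_j+n .$$

Each equality child implies $qx\ge2^j(t_j+1)\ge t+1$ on the cube. The test thus has at most $(n+1)(\Lambda+1)$ positive outcomes and one negative outcome, which implies $qx\le t$. All its conditions concern one half only.

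Let $1\le\lambda\le n$ be an integer and put $\varepsilon=\lambda/(6(m+2\lambda))$. Take the rows in turn. Write the current row as $a'x+a''x\le b$, according to the halves. The Boolean points of the current vertex form a product; if it is empty, make the vertex a leaf. Otherwise let $t$ be the least integer with $\mathbf P\{a'x>t\}\le\varepsilon$ on this product, so that $\mathbf P\{a'x\ge t\}>\varepsilon$. An *attempt* begins with the test $a''x>b-t$.

- If the answer is positive, test $a'x>t-1$. A second positive answer gives a closed leaf. A negative one is a *failure of the first kind*.
- If the answer is negative, test $a'x>t$. A positive answer is a *failure of the second kind*. A second negative answer shows that the row holds, and we pass to the next row.

After a failure, make a new attempt on the same row. Stop when the rows are exhausted or when $\lambda$ failures of one kind have occurred. There are at most $m+2\lambda$ attempts.

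The first test of an attempt does not change the distribution of the first half. So each positive first answer leads to a closed leaf with conditional probability greater than $\varepsilon$, and each attempt is a failure of the second kind with conditional probability at most $\varepsilon$. Hence

$$2^{-n}N\le(1-\varepsilon)^\lambda+\binom{m+2\lambda}{\lambda}\varepsilon^\lambda\le e^{-\varepsilon\lambda}+2^{-\lambda}\le2^{1-\varepsilon\lambda}.$$

A path has at most $2(m+2\lambda)$ tests, of which at most $2\lambda+2$ are positive. The tree therefore has $(nm\Lambda)^{O(\lambda)}$ vertices. Take $\lambda=\lfloor c_0n/\log(nm\Lambda)\rfloor$, with an absolute $c_0>0$ small enough that this number is at most $2^{n/4}$. Then (5) gives

$$I=O\bigl(2^{3n/4}+n\,2^{n-\varepsilon\lambda}\bigr),\qquad\varepsilon\lambda\ge\frac{\lambda^2}{12(m+n)},$$

which is (7). If this choice gives $\lambda=0$, then $d=O(1)$ and the tree with one vertex suffices. ∎

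**Proof of Theorem 3.** We adapt the midpoint argument of ⁽⁸⁾. The polytope $P$ has no Boolean point, but it contains the midpoint of any two distinct Boolean points. Suppose two such points satisfy all earlier cuts. Their midpoint lies in $Q$, so they cannot both have $cx\ge\lfloor\gamma\rfloor+1$. Each cut therefore removes at most one of the Boolean points that satisfy the earlier cuts.

When $Q$ is empty, at most one such point remains. Hence at least $2^n-1$ cuts precede the final iteration. The first description of $P$ is obtained by expanding the absolute values. The second is $-y_k\le x_k-\frac12\le y_k$ for all $k$, together with $\sum y_k\le\frac{n-1}2$. ∎

CITED LITERATURE

1. R. E. Gomory, *Bull. Am. Math. Soc.*, 64, 275 (1958).
2. V. Chvátal, *Discrete Math.*, 4, 305 (1973).
3. Yu. Yu. Finkelshtein, *On an algorithm for solving integer linear programming problems with Boolean variables* (1965), sovietrxiv.org/items/ru-196501.10514.
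4. E. Balas, S. Ceria, G. Cornuéjols, *Math. Program.*, 58, 295 (1993).
5. M. Conforti, M. De Santis, M. Di Summa, F. Rinaldi, arXiv:1811.02345 (2018).
6. M. Engelhardt, arXiv:2612.31851 (2026).
7. V. Chvátal, W. Cook, M. Hartmann, *Linear Algebra Appl.*, 114/115, 455 (1989).
8. S. S. Dey, Y. Dubey, M. Molinaro, arXiv:2103.09807 (2021).
9. I. Bonacina, N. Talebanfard, *Inform. Process. Lett.*, 116, 120 (2016).
10. R. Impagliazzo, S. Lovett, R. Paturi, S. Schneider, arXiv:1401.5512 (2014).
11. R. Williams, *Theory Comput.*, 14, No. 17, 1 (2018).
12. D. Dadush, S. Tiwari, arXiv:2006.04124 (2020).
13. N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, A. Wigderson, arXiv:2102.05019 (2021).
14. E. Horowitz, S. Sahni, *J. ACM*, 21, 277 (1974).
15. D. M. Kane, The average sensitivity of an intersection of half spaces, in: *Proc. 46th ACM Symp. on Theory of Computing*, 2014.
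16. R. A. Servedio, *Comput. Complexity*, 16, 180 (2007).
17. M. Rudelson, R. Vershynin, arXiv:1306.2872 (2013).
18. J. A. Tropp, arXiv:1004.4389 (2010).
19. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge, 2014.
20. T. Tao, V. Vu, *Ann. of Math.*, 169, 595 (2009).
21. F. Eisenbrand, A. S. Schulz, *Combinatorica*, 23, 245 (2003).
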